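# Convex Hull Formulations of Almost Linear Size for Counterfactual Explanations in Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-integer models for counterfactual search in tree ensembles have so far been either sparse or tight. The model of Parmentier and Vidal has $O(N)$ non-zero terms for an ensemble with $N$ splits, but its relaxation can be weak even for one tree. The model of Kim, Richard and Tawarmalani describes the convex hull of every tree, but can need quadratically many constraints. We describe these convex hulls with $O(N\alpha(N))$ non-zero terms, where $\alpha$ is the inverse Ackermann function. Our formulation covers numerical, ordinal, binary and categorical features, and it selects a path in each tree with the fewest possible binary variables. We also prove that linear size is unattainable: for some trees on two features, every extended formulation of the convex hull has $\Omega(N\log\alpha(N))$ inequalities. Finally, we give a variant with $O(N)$ non-zero terms that is never weaker than the model of Parmentier and Vidal and can improve its bound by a factor $\Omega(N)$.

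## 1. Introduction

A counterfactual explanation tells a person what would have to change for a classifier to decide differently. If the suggested change is not minimal, the explanation overstates the effort required. This has motivated exact methods, and for tree ensembles the reference mixed-integer model is OCEAN (Parmentier & Vidal, 2021; see also Khouna et al., 2026). Its main theorem states that the model returns feature values consistent with all splits, has a linear number of non-zero terms, and has a relaxation at least as tight as that of Cui et al. (2015). Three issues remain:

(a) OCEAN links the features to one split at a time. A fractional solution can spread over many branches and pass many splits while hardly changing any feature.

(b) The formulation of Kim et al. (2025) removes this weakness within each tree, at the price of quadratic size in the worst case.

(c) OCEAN uses one binary variable per depth, which is a logarithmic number only for balanced trees.

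We address these issues by routing the mass of the leaves to the feature values through small networks. **Our results are as follows.**

1. We give a formulation with $O(N\alpha(N))$ non-zero terms whose relaxation is the intersection of the convex hulls of the individual trees (Theorem 2). No model that treats the trees separately can be tighter. A tree with $L$ leaves receives $\lceil\log_2L\rceil$ binary variables, whatever its shape (Theorem 1).
2. We derive a variant that keeps the $O(N)$ size of OCEAN and dominates its relaxation (Corollary 1).
3. We show that the convex hull of one tree can require $\Omega(N\log\alpha(N))$ inequalities, even with arbitrary auxiliary variables (Theorem 3). The best possible size is therefore superlinear, and our formulation is within a factor $O(\alpha(N)/\log\alpha(N))$ of it.

## 2. Background

### 2.1. Mixed Integer Programming

The *relaxation* of a mixed-integer formulation is obtained by dropping its integrality requirements. A formulation is *ideal* if all extreme points of its relaxation satisfy these requirements. An *extended formulation* of a polytope is a system of linear equations and inequalities whose solution set projects onto that polytope. We count variable bounds as inequalities.

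Our size bounds use the following version of Ackermann's function. Let $A_0(r)=2$ and, for $d,r\ge1$,

$$A_d(0)=1,\qquad A_d(r)=A_d(r-1)\cdot A_{d-1}\big(A_d(r-1)\big).$$

Define $\alpha(n)=\min\{d\ge1: A_d(3)\ge n\}$. Then $\alpha(n)\le2$ for $n\le2048$, and $\alpha(n)\le3$ for $n\le2^{2048}$.

### 2.2. Counterfactual Explanations in Tree Ensembles

Given an ensemble $\mathcal T$, an origin $\hat{\mathbf x}$ and a target class, we seek a point of that class that is cheapest to reach from $\hat{\mathbf x}$. Tree $t$ has $L_t\ge2$ leaves, and an internal vertex $v$ has children $l(v)$ and $r(v)$.

Each feature $i$ has a finite set $C_i$ of *cells*. A split $v$ on feature $i$ sends a subset $C_v^+\subset C_i$ to the right and the other cells to the left. The cells of a categorical feature are its categories. Numerical, ordinal and binary features are called *ordered*. For them, $C_i=\{0,\dots,k_i\}$, and a split at level $j$ has $C_v^+=\{j,\dots,k_i\}$.

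A numerical feature has levels $0=x_i^0<\dots<x_i^{k_i+1}=1$, with gaps $\Delta_i^j=x_i^{j+1}-x_i^j$. Its cell $j$ is the interval $[x_i^j+\epsilon_j\Delta_i^j,\,x_i^{j+1}]$. Here $\epsilon_0=0$, and for $j\ge1$, $\epsilon_j=\epsilon\in(0,1)$ is the tolerance that OCEAN uses for strict inequalities.

Let $R_{iv}\subseteq C_i$ be the set of cells compatible with the path to vertex $v$. We assume that unreachable vertices have been pruned, so these sets are non-empty.

An ordered split has size $1$ and a categorical split has size $|C_v^+|$. Let $N_{ti}$ be the total size of the splits of tree $t$ on feature $i$, and set

$$N=\sum_{t,i}N_{ti},\qquad \kappa=\max_{t,i}N_{ti}.$$

With the usual one-vs-all categorical splits, $N$ is the number of internal vertices. As is implicit in the analysis of OCEAN, we assume $O(N)$ cells overall and a fixed number of classes.

Let $\mathcal X$ be the set of points whose coordinates all lie in cells. The *encoding* of $\mathbf x\in\mathcal X$ consists of its numerical coordinates and the following values:

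- $\nu_i^j\in\{0,1\}$ indicates that $x_i$ is in cell $j$;
- $\theta_i^j\in\{0,1\}$, for ordered features, indicates that the cell of $x_i$ is at least $j$;
- $\mu_i^j=\min\{1,\max\{0,(x_i-x_i^j)/\Delta_i^j\}\}$, for numerical features;
- $y_{tv}\in\{0,1\}$ indicates that $\mathbf x$ visits vertex $v$ of tree $t$.

We write $\boldsymbol\xi$ for all of these variables except $\mathbf y$, and $\nu_i(B)=\sum_{j\in B}\nu_i^j$. The *convex hull of tree $t$* is

$$P_t=\operatorname{conv}\{(\boldsymbol\xi(\mathbf x),\mathbf y_t(\mathbf x)):\mathbf x\in\mathcal X\}.$$

A formulation is *tree-wise* if it models each tree $t$ by linear constraints on $\boldsymbol\xi$, $\mathbf y_t$ and auxiliary variables private to $t$, and if these constraints admit every encoding. By convexity, they then admit all of $P_t$.

**Related studies.** The models of Cui et al. (2015), Mišić (2020) and OCEAN are tree-wise. Mišić imposes, at each split $v$ on a feature $i$,

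$$y_{tr(v)}\le\nu_i(C_v^+)\le1-y_{tl(v)}.\tag{S}$$

OCEAN uses (S) for non-numerical features. For a numerical feature it requires $1\ge\mu_i^0\ge\dots\ge\mu_i^{k_i}\ge0$ and, at each split $v$ of level $j$,

$$\mu_i^j\le1-y_{tl(v)},\qquad\mu_i^{j-1}\ge y_{tr(v)},\qquad\mu_i^j\ge\epsilon\,y_{tr(v)}.\tag{O}$$

Akchen & Mišić (2021) strengthen (S) for binary features by aggregating the splits of a tree. Biggs & Perakis (2023) aggregate splits across levels, which is ideal when there is a single feature. They also give an ideal model of one tree in the original coordinates, without the level variables shared by the trees.

The closest work is that of Kim et al. (2025), whose formulation is ideal for a single tree. For ordered features it rests on the inequalities

$$\sum_{\text{leaves }\ell:\ R_{i\ell}\subseteq J}y_{t\ell}\ \le\ \nu_i(J)\qquad\text{for every interval }J\subseteq C_i.\tag{K}$$

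The description of the hull one feature at a time is thus due to them, and our contribution concerns its size. The supplementary material shows that $\Omega(N^2)$ of the inequalities (K) can be irredundant, so auxiliary variables are needed to do better.

## 3. Methodology

We first model the path taken in each tree, and then connect the paths with the feature values. After discussing objectives and side constraints, we show that the resulting size is close to the best possible. All proofs appear in the supplementary material.

### 3.1. Branch Choices

As in OCEAN, one unit of flow descends each tree:

$$y_{t,\mathrm{root}}=1,\qquad y_{tv}=y_{tl(v)}+y_{tr(v)}\ \ (v\text{ internal}),\qquad\mathbf y_t\ge0.\tag{1}$$

To select a leaf we use a logarithmic encoding (see Vielma & Nemhauser, 2011), kept sparse by partial sums. Number the leaves $\ell_0,\dots,\ell_{L_t-1}$ and let $D_t=\lceil\log_2L_t\rceil$. Introduce variables $\eta_{tbs}$ for $0\le b<D_t$ and $0\le s<\lceil L_t/2^b\rceil$, reading undefined terms as zero:

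$$\eta_{t0s}=y_{t\ell_s},\qquad\eta_{tbs}=\eta_{t,b-1,2s}+\eta_{t,b-1,2s+1}\quad(b\ge1),\tag{2}$$

$$\lambda_{tb}=\sum_{s\text{ odd}}\eta_{tbs},\qquad\lambda_{tb}\in\{0,1\}.\tag{3}$$

**Theorem 1.** *Formulation (1–3) forces $\mathbf y_t$ to be integral, using $\lceil\log_2L_t\rceil$ binary variables and $O(L_t)$ non-zero terms. No mixed-integer linear description of the $L_t$ path vectors of tree $t$ has fewer integer variables.*

### 3.2. Feature Consistency with the Splits

**Feature values.** For all features, ordered features and numerical features respectively, we impose

$$\nu_i^j\ge0,\qquad\nu_i(C_i)=1,\tag{4}$$

$$\theta_i^j=\theta_i^{j+1}+\nu_i^j,\qquad\theta_i^{k_i+1}=0,\tag{5}$$

$$\theta_i^{j+1}+\epsilon_j\nu_i^j\le\mu_i^j\le\theta_i^j,\qquad x_i=\sum_{j=0}^{k_i}\Delta_i^j\mu_i^j.\tag{6}$$

Constraint (6) is the incremental model of Markowitz & Manne (1957), with the tolerance added. As in OCEAN, only non-numerical features carry integrality requirements: their variables $\nu_i^j$ are binary.

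**Groups and blocks.** Fix a tree $t$ and a feature $i$ with $N_{ti}\ge1$. The *heads* are the root and the children of the splits on $i$. The *group* of a head $h$ consists of the leaves for which $h$ is the last head on the path from the root. Every leaf $\ell$ of this group has $R_{i\ell}=R_{ih}$.

Let $W_{ih}$ be the set of topmost splits on $i$ in the subtree of $h$, so that $W_{ih}=\{h\}$ if $h$ itself splits on $i$. By (1), the total mass of the group is

$$g_{tih}=y_{th}-\sum_{v\in W_{ih}}y_{tv}.\tag{7}$$

We also merge cells into *blocks*. For an ordered feature, the blocks are the runs of cells between consecutive levels used by $t$. For a categorical feature, each category occurring in some set $C_v^+$ of $t$ is a block, and any remaining categories form one more block. There are at most $2N_{ti}+1$ heads and $N_{ti}+1$ blocks, and each $R_{ih}$ is a union of blocks.

**Connectors.** A *connector* for $(t,i)$ is an acyclic directed graph on the heads, the blocks and possibly other vertices. No arc enters a head, no arc leaves a block, and there is a path from head $h$ to block $B$ exactly when $B\subseteq R_{ih}$. We place a continuous flow $\boldsymbol\varphi_{ti}\ge0$ on its arcs and require

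$$\text{outflow}(u)-\text{inflow}(u)=\begin{cases}g_{tiu}&\text{if $u$ is a head,}\\-\nu_i(u)&\text{if $u$ is a block,}\\0&\text{otherwise.}\end{cases}\tag{8}$$

The mass of an ordered block is written as a difference of two $\theta$ variables. The mass of the last categorical block is written as one minus the masses of the others.

Joining heads directly to blocks can take $\Theta(N_{ti}^2)$ arcs. For ordered features, however, the sets $R_{ih}$ are intervals, so we can use the range-query scheme of Yao (1982) and Alon & Schieber (1987). For categorical features, we order the heads so that each block is admitted by few intervals of heads, and we run the same scheme backwards. Arc reversal is used for a related purpose by Kulikov et al. (2019).

**Lemma 1.** *Every pair $(t,i)$ with $N_{ti}\ge1$ has a connector with $O(N_{ti}\,\alpha(N_{ti}))$ arcs.*

With these connectors we obtain our main result.

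**Theorem 2.** *Formulation (1–8)*

*(i) has the same integer solutions as OCEAN in terms of feature values and paths, and so yields feature values consistent with all splits;*

*(ii) has $O(N\alpha(\kappa))$ non-zero terms, where $\kappa\le N$;*

*(iii) has a relaxation whose projection on $(\boldsymbol\xi,\mathbf y)$ is exactly*

$$\{(\boldsymbol\xi,\mathbf y):(\boldsymbol\xi,\mathbf y_t)\in P_t\text{ for all }t\in\mathcal T\}.$$

*It is therefore at least as tight as every tree-wise formulation. For a single tree it is ideal.*

Strictly linear size is obtained by weakening the connectors of very large pairs $(t,i)$.

**Corollary 1.** *For each $d\ge1$ there is a formulation with $O(dN)$ non-zero terms that satisfies (i), is at least as tight as those of OCEAN and Mišić (2020), and satisfies (iii) whenever $\kappa\le A_d(3)$. On some instances with one tree and the $l_1$ objective, its relaxation bound exceeds that of OCEAN by a factor $\Omega(N)$.*

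### 3.3. Objective Function, Actionability and Plausibility

Our model retains the variables $\mathbf x,\boldsymbol\mu,\boldsymbol\nu,\mathbf y$ of OCEAN, with the value of a binary feature given by $\nu_i^1$. The majority-vote constraints of OCEAN can thus be added unchanged, at a cost of $O(N)$ non-zero terms. The same holds for its objectives and actionability constraints, at their original cost, and isolation trees are modeled like any other tree. Adding the same constraints to two models preserves the inclusion between their relaxations, so the comparisons above carry over to the full counterfactual problem.

### 3.4. Limits on Sparsity

Inverse-Ackermann lower bounds are known for computing range sums in semigroups (Yao, 1982; Chazelle & Rosenberg, 1991). They do not apply to linear programs, which may use subtraction and need not describe a flow. The next theorem covers all linear formulations.

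**Theorem 3.** *Let $\alpha(N)\ge5$. There is a tree $t$ with at most $N$ splits, two numerical features and depth $O(\log N)$ such that every extended formulation of $P_t$ has at least*

$$\frac N{32}\log_2\frac{\alpha(N)}3-1$$

*inequalities. The same bound holds for the projections of $P_t$ on $(\boldsymbol\mu,\mathbf y)$ and on $(\boldsymbol\theta,\mathbf y)$.*

Hence no formulation with $O(N)$ non-zero terms satisfies Theorem 2(iii) for all trees. The proof uses the rectangle covering method of Yannakakis (1991), on a multi-scale family of intervals in the spirit of the semigroup constructions.

## 4. Discussion

The strongest tree-wise relaxation for counterfactual search is available at almost linear size, and some superlinear factor is unavoidable. Since $\alpha(\kappa)\le3$ for any tree that can be stored, the lower bound is an asymptotic obstacle only.

Several questions remain. We have not determined the exact worst-case size, which lies between $N\log\alpha(N)$ and $N\alpha(N)$. Oblique splits are not covered. The relaxation is generally not the convex hull of the whole ensemble, over which optimization is NP-hard (Mišić, 2020). Finally, we have run no experiments, so the effect of the tighter bounds on solution times has yet to be measured.

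## Supplementary Material – Proofs

**Proof of Theorem 1.**
By induction on $b$, $\eta_{tbs}$ is the mass of the leaves $\ell_u$ with $\lfloor u/2^b\rfloor=s$. Thus $\lambda_{tb}$ is the mass of the leaves whose number has bit $b$ equal to $1$. If every $\lambda_{tb}$ is binary, all leaves of positive mass agree in every bit. There is then only one such leaf, and (1) makes $\mathbf y_t$ the indicator of its path. Conversely, every path satisfies (1–3). There are at most $2L_t+D_t$ variables $\eta$, each occurring at most three times.

With fewer than $\log_2L_t$ integer variables, two different paths would have solutions whose integer variables agree modulo $2$. Their midpoint would be feasible and have fractional $\mathbf y_t$. This is the midpoint argument of Lubin et al. (2022). ∎

**Proof of Lemma 1.**
We first recall the range-query construction, in the form that we need.

*Claim. Let $d\ge1$, $r\ge0$ and $n\le A_d(r)$. Given $n$ points in a row, there is an acyclic graph with at most $4drn$ arcs, none leaving a point, in which every interval is the set of points reachable from some set of at most $2d$ vertices.*

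We use induction on $d$ and then on $r$. If $r=0$, there is at most one point. Otherwise, cut the row into segments of length $Q=A_d(r-1)$, the last possibly shorter, and proceed as follows.

- Create a vertex for each prefix and each suffix of each segment. It points to the next shorter prefix or suffix and to the one remaining point. This takes at most $4n$ arcs.
- Apply the claim for $(d,r-1)$ inside each segment. This takes at most $4d(r-1)n$ arcs.
- If $d\ge2$, apply the claim for $(d-1,Q)$ to the vertices representing the full segments, of which there are $\lfloor n/Q\rfloor\le A_{d-1}(Q)$. This takes at most $4(d-1)n$ arcs.

The total is at most $4drn$. An interval that is not inside a segment consists of a suffix, a run of full segments and a prefix, and so needs at most $2+2(d-1)$ vertices. For $d=1$ there are at most two segments, and the run is empty. This proves the claim.

Taking $r=3$ and $d=\alpha(n)$, we can attach any $m$ intervals using

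$$(12n+2m)\,\alpha(n)\tag{9}$$

arcs in total, at most.

*Ordered features.* Take the blocks as points and attach each head $h$ to the interval $R_{ih}$. Bound (9) gives the result, as $\alpha(n+1)\le\alpha(n)+1$.

*Categorical features.* The heads form a tree, in which the parent of a head is the nearest head above it. If a split $v$ on $i$ belongs to $W_{ih}$, then $l(v)$ and $r(v)$ have parent $h$, and

$$R_{il(v)}=R_{ih}\setminus C_v^+,\qquad R_{ir(v)}=R_{ih}\cap C_v^+.$$

Delete from this tree the edges leading to the heads $r(v)$. Consider a resulting component with top $u$, and list its heads in preorder. Only blocks $B\subseteq R_{iu}$ can be contained in a set $R_{ih}$ of this component. Such a block fails to lie in $R_{ih}$ exactly when $h$ is in the subtree of a head $l(v)$ of the component with $B\subseteq C_v^+$. Subtrees are contiguous in preorder. If there are $e_B$ such heads $l(v)$, the heads that admit $B$ therefore form at most $1+e_B$ intervals.

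Apply (9) with the heads of the component as points, attach each block to its intervals, and reverse all arcs. Different components share only the block vertices, which have no outgoing arcs. The union over all components is thus a connector.

It remains to count intervals. The terms $e_B$ sum to at most $\sum_v|C_v^+|=N_{ti}$. The component of the root involves at most $N_{ti}+1$ blocks, and a component with top $r(v)$ involves at most $|C_v^+|$. This gives at most $3N_{ti}+1$ intervals. The components partition the heads and each has at most $N_{ti}+1$ of them, so (9) again gives the result. ∎

**Proof of Theorem 2.**
We prove (iii) first.

(iii) Every encoding extends to an integer solution of (1–8). Indeed, for each $(t,i)$, the block containing $x_i$ lies in $R_{ih}$, where $h$ is the head of the leaf reached by $\mathbf x$. We send one unit along a path from $h$ to that block. The auxiliary variables of different trees are disjoint, so convexity shows that the projection contains the stated set.

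Conversely, take a solution of the relaxation and fix a tree $t$. Each flow $\boldsymbol\varphi_{ti}$ decomposes into weighted paths from heads to blocks. The paths leaving $h$ have total weight $g_{tih}$, and those entering $B$ have total weight $\nu_i(B)$. Draw a random point $\mathbf X\in\mathcal X$ as follows.

1. Draw a leaf $\ell$ with probability $y_{t\ell}$.
2. For each feature $i$ tested by $t$, draw one of the paths leaving the head of $\ell$, with probability proportional to its weight. Let $B$ be its final block. For an untested feature, let $B=C_i$.
3. Draw a cell $j\in B$ with probability $\nu_i^j/\nu_i(B)$.
4. If $i$ is numerical, set $X_i=x_i^j+\Delta_i^j(\mu_i^j-\theta_i^{j+1})/\nu_i^j$. By (5) and (6), this value lies in cell $j$.

Every cell drawn lies in $R_{i\ell}$, so $\mathbf X$ reaches $\ell$ and $\mathbb E\,\mathbf y_t(\mathbf X)=\mathbf y_t$. Head $h$ is selected with probability $g_{tih}$, so each path is selected with probability equal to its weight. Hence block $B$ has probability $\nu_i(B)$ and cell $j$ has probability $\nu_i^j$. This gives the right expectations for $\boldsymbol\nu$ and $\boldsymbol\theta$. Moreover,

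$$\mathbb E\,\mu_i^j(\mathbf X)=\theta_i^{j+1}+(\mu_i^j-\theta_i^{j+1})=\mu_i^j.$$

This also holds if $\nu_i^j=0$, because (6) then gives $\mu_i^j=\theta_i^{j+1}$. By linearity $\mathbb EX_i=x_i$, and so $(\boldsymbol\xi,\mathbf y_t)\in P_t$.

If $t$ is the only tree, the encoding of $\mathbf X$ together with the selected paths is an integer solution whose expectation is the given solution in all variables. Every extreme point is therefore an integer solution.

(ii) Constraints (1–6) have $O(N)$ non-zero terms. For each $(t,i)$, every split on $i$ lies in exactly one set $W_{ih}$, so (7) has $O(N_{ti})$ terms. In (8), each arc occurs twice and the right-hand sides have $O(N_{ti})$ terms in all. Lemma 1 gives a total of $O(\sum_{t,i}N_{ti}\alpha(N_{ti}))=O(N\alpha(\kappa))$.

(i) Take an integer solution of (1–8). Its variables $\mathbf y$ are integral by Theorem 1, so the depth variables of OCEAN can be set according to the selected paths. The other constraints of OCEAN hold for all encodings, and hence hold here by (iii).

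Conversely, take an integer solution of OCEAN. It selects one path per tree (Parmentier & Vidal, 2021, Theorem 1), and its non-numerical values agree with these paths by (S). For a numerical feature $i$, let $a$ be the largest level at which a selected path turns right, or $0$ if there is none. Let $b+1$ be the smallest level at which one turns left, or $k_i+1$ if there is none. Constraints (O) and the monotonicity of $\boldsymbol\mu_i$ force $a\le b$ and

$$x_i\in[x_i^a+\epsilon_a\Delta_i^a,\ x_i^{b+1}].$$

This interval is consistent with all selected paths, and it is the convex hull of the cells $a,\dots,b$. The feature vector is thus a convex combination of points of $\mathcal X$ with the same paths and the same non-numerical values. The corresponding combination of their solutions is an integer solution of (1–8). ∎

**Proof of Corollary 1.**
Keep the connectors of the pairs with $N_{ti}\le A_d(3)$. For any other categorical pair, impose (S) in place of (8). For any other ordered pair, impose (8) on each of two networks. In the first, head $h$ reaches all blocks from the first block of $R_{ih}$ onwards. In the second, it reaches all blocks up to the last block of $R_{ih}$. Each network is a chain with $O(N_{ti})$ arcs, so the total size is $O(dN)$. All encodings remain feasible, and nothing changes if $\kappa\le A_d(3)$.

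For a split $v$ at level $j$, the first network sends the mass of all leaves below $r(v)$ to cells at least $j$. Hence $y_{tr(v)}\le\theta_i^j$. The second network gives $y_{tl(v)}\le1-\theta_i^j$ in the same way. Thus (S) holds at every split. By (5) and (6), we have $\epsilon\theta_i^j\le\mu_i^j\le\theta_i^j\le\mu_i^{j-1}$ for $j\ge1$, which gives (O) and the monotonicity of $\boldsymbol\mu_i$. The depth variables of OCEAN do not restrict its relaxation, since each can be set to the mass turning left at its depth. This proves the comparison, and (i) follows as before.

For the last statement, let feature $1$ be numerical with levels $j/m^2$ for $1\le j<m$, let $\epsilon\le1/m^2$, and let feature $2$ be binary. The tree first determines the cell of $x_1$, then tests $x_2$, and predicts the target class exactly when $x_2=1$. It has $N=2m-1$ splits. Let $\hat{\mathbf x}=(0,0)$.

Each of the $m$ cells contains a value $x_1\le1/m$. Average the encodings of these $m$ values, each with $x_2=1$, and then lower $x_2$ to $1/m$. The result is feasible for the relaxation of OCEAN and costs at most $2/m$. In our formulation, $x_2$ is at least the total mass of the target leaves, which the vote constraint forces to be at least $1/2$. The two bounds differ by a factor of at least $m/4$. ∎

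**Proof of Theorem 3.**
Let $D=2^q$ be the largest power of two with $2D+3\le\alpha(N)$. Then $\alpha(N)\le4D+2\le6D$, so

$$q+1\ge\log_2(\alpha(N)/3).\tag{10}$$

*Step 1: a tree of scales.* Build, depth first, an ordered tree $S$ of depth $D$. Its vertices are numbered $0,1,\dots,H$ in preorder, and a vertex numbered $h$ at depth less than $D$ has $2^h$ children. Write $h^+$ for the largest number in the subtree of $h$.

We check that $S$ is finite and that $2^{H+4}<N$. If a vertex $h$ has $d$ levels below it, then $h^++1=F_d(h)$, where

$$F_0(h)=h+1,\qquad F_{d+1}(h)=F_d^{\circ2^h}(h+1),$$

and $\circ$ denotes iteration. Each $F_d$ is increasing, and $H+1=F_D(0)$. For $c\ge1$, the definition of $A$ gives

$$A_c(r+1)\ge2A_c(r),\qquad A_c(2)=2^{c+1},\qquad A_{c+1}(r+1)\ge A_c(A_{c+1}(r)).$$

We claim that $F_d(h)\le A_{2d+1}(h)$ for $h\ge3$. This is clear for $d=0$. For the induction step, let $c=2d+1$. Since $h+1\le A_{c+1}(h)$ and $h+2^h\le2^{h+c}\le A_{c+2}(h-1)$,

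$$F_{d+1}(h)\le A_c^{\circ2^h}(A_{c+1}(h))\le A_{c+1}(h+2^h)\le A_{c+1}(A_{c+2}(h-1))\le A_{c+2}(h).$$

In particular, $H+1\le A_{2D+1}(3)$. As $\alpha(N)>2D+2$, we obtain

$$N>A_{2D+2}(3)\ge8A_{2D+1}(4)\ge8\cdot2^{A_{2D+1}(3)}\ge2^{H+4}.$$

Let $m$ be the power of two in $(N/16,N/8]$. Then $m>2^H$.

*Step 2: a family of intervals.* Take a complete binary tree with $m$ leaves, and identify its vertices with $0,\dots,2m-2$ in postorder. For a leaf $s$, let $s[h]$ be its ancestor at height $h$, with $s[0]=s$. This number increases strictly with $h$. Each subtree is an interval ending at its root, which gives two facts about a leaf $s$ and any vertex $u$:

(P1) If $s\le u$ and $u$ has height at least $h$, then $s[h]\le u$.

(P2) If $s\le u\le s[h]$, then $u$ has height at most $h$.

To each leaf $s$ we associate a path $0=h_0(s)<h_1(s)<\dots<h_D(s)$ in $S$. Given $h=h_{d-1}(s)$, we choose the child $h_d(s)$ whose rank among the $2^h$ children of $h$ equals the rank of $s$ among the $2^h$ leaves below $s[h]$. Consequently:

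(P3) For each $d\ge1$, the pair $\big(h_d(s),\,s[h_{d-1}(s)]\big)$ determines $s$.

Define the interval $I_s=\{s,\dots,s[h_D(s)]\}$.

*Step 3: the decision tree.* Feature $2$ has $4m-2$ cells, and vertex $p$ of the binary tree owns cells $2p$ and $2p+1$. Feature $1$ has one cell for each leaf $s$, and one extra cell. The decision tree first finds the cell of $x_1$ by balanced search. In the branch of $s$, at most two splits on feature $2$ isolate a leaf $\ell_s$ whose cells are those owned by $I_s$. The extra branch performs a balanced search on feature $2$, so that all levels occur in the tree. There are at most $m+2m+(4m-3)\le N$ splits, and the depth is $O(\log N)$.

For an interval $J=\{u+1,\dots,w\}$ with $0\le u<w\le2m-2$, define

$$\sigma_J=\mu_2^{2u+1}-\mu_2^{2w+2}-\sum_{s:\,I_s\subseteq J}y_{t\ell_s},$$

where $\mu_2^{4m-2}=0$. In any encoding, the difference of the first two terms is non-negative. It equals $1$ if a leaf $\ell_s$ with $I_s\subseteq J$ is reached. Hence $\sigma_J\ge0$ on $P_t$.

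For $p\in I_s$, let $\mathbf x^{s,p}$ have its first coordinate in the cell of $s$ and its second coordinate at the right end of cell $2p$. This point reaches $\ell_s$ and has $\mu_2^j=\mathbf 1[j\le2p]$. Therefore

$$\sigma_J(\mathbf x^{s,p})=\mathbf 1[p\in J]-\mathbf 1[I_s\subseteq J].\tag{11}$$

Both the validity of $\sigma_J\ge0$ and (11) remain true with $\theta$ in place of $\mu$. We use nothing else about $P_t$, so the argument also applies to its two projections.

*Step 4: from inequalities to colors.* A *type* is a dyadic subinterval $[a,b]$ of $\{1,\dots,D\}$, that is, an interval obtained by repeated halving. An *entry* is a triple $e=(s,a,b)$ formed by a leaf and a type. Set

$$u_e=s[h_{a-1}(s)],\qquad p_e=s[h_b(s)],\qquad w_e=s[h_a(s)^+],\qquad J_e=\{u_e+1,\dots,w_e\}.$$

Then $p_e\in I_s\cap J_e$ and $s\notin J_e$, so $\sigma_{J_e}(\mathbf x^{s,p_e})=1$.

Consider an extended formulation with inequalities $f_1\ge0,\dots,f_M\ge0$, and let $f_0=1$. By Farkas' lemma, there are coefficients $\gamma_{Jk}\ge0$ such that $\sigma_J=\sum_{k=0}^M\gamma_{Jk}f_k$ on its solution set. For each entry $e$, choose a solution $\omega_e$ that projects to the encoding of $\mathbf x^{s,p_e}$. Color $e$ with an index $k$ for which $\gamma_{J_ek}f_k(\omega_e)>0$.

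If $e=(s,a,b)$ and $e'=(s',a',b')$ have the same color, then $\sigma_{J_{e'}}(\omega_e)>0$. By (11),

$$p_e\in J_{e'}\qquad\text{and}\qquad I_s\not\subseteq J_{e'}.\tag{12}$$

*Step 5: entries of one color.* Every ordered pair $e,e'$ of the same color has four properties.

(C1) *$h_d(s)\le h_d(s')$ for all $d\le\min\{b,a'\}$.* By (12), $s'\le p_e\le w_{e'}$, so (P2) gives $h_b(s)\le h_{a'}(s')^+$. Suppose that $h_d(s)>h_d(s')$. These vertices of $S$ have the same depth, so $h_b(s)\ge h_d(s)>h_d(s')^+\ge h_{a'}(s')^+$, a contradiction.

(C2) *If $a'\le b$, then $s\le u_{e'}$.* By (C1), $h_D(s)\le h_{a'}(s)^+\le h_{a'}(s')^+$. Since $s\le p_e\le w_{e'}$, (P1) shows that the right end of $I_s$ is at most $w_{e'}$. As $I_s\not\subseteq J_{e'}$, its left end is at most $u_{e'}$.

(C3) *If $b<a'$, then $s>u_{e'}$.* By (C1), $h_b(s)\le h_b(s')\le h_{a'-1}(s')$. If $s\le u_{e'}$, then (P1) gives $p_e\le u_{e'}$, contrary to (12).

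(C4) *If $a\le a'\le b$, then $u_e\le u_{e'}$.* By (C2), $s\le u_{e'}$. By (C1), $h_{a-1}(s)\le h_{a-1}(s')\le h_{a'-1}(s')$. Now apply (P1).

We draw two conclusions. First, a color contains at most one entry of each type. If $e$ and $e'$ have the same color and type, then (C1) and (C4), applied in both directions, give $h_a(s)=h_a(s')$ and $u_e=u_{e'}$. Hence $s=s'$ by (P3).

Second, no color contains three entries $e_k=(s_k,a_k,b_k)$, $k=0,1,2$, such that the types of $e_1$ and $e_2$ are disjoint and both lie inside the type of $e_0$. Otherwise we may assume $b_1<a_2$, so that $a_0\le b_1<a_2\le b_0$. Applying (C2) to $(e_1,e_0)$, (C4) to $(e_0,e_2)$ and (C3) to $(e_1,e_2)$ gives

$$s_1\le u_{e_0}\le u_{e_2}<s_1,$$

which is impossible.

*Step 6: counting.* Give entry $(s,a,b)$ the weight $b-a+1$. For each of the $q+1$ possible lengths, the types of that length partition $\{1,\dots,D\}$. The total weight is therefore $mD(q+1)$.

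Fix a color. Dyadic intervals are nested or disjoint, so its maximal types are disjoint. By the second conclusion, its types inside any maximal one form a chain. Their lengths are distinct powers of two, and so sum to less than twice the largest. By the first conclusion each type occurs only once. The color thus has weight less than $2D$.

There are at most $M+1$ colors, so $M+1\ge m(q+1)/2$. The theorem follows from $m>N/16$ and (10). ∎

**Quadratic size without auxiliary variables.**
Suppose that all features are ordered. By Hall's condition for transportation problems, the flows in (8) exist exactly when (K) holds. The projection of $P_t$ on $(\boldsymbol\theta,\mathbf y)$ is thus described by (1), (4), (5) and (K).

Let feature $2$ have cells $0,\dots,2c$. As in Step 3, build a tree with $O(c)$ splits that has one leaf for each range $[a,c]$ with $1\le a<c$, one for each range $[c,b]$ with $c<b<2c$, and one for the full range. For a pair $(a,b)$, give mass $2/5$ to each of the leaves $[a,c]$ and $[c,b]$, and mass $1/5$ to the full leaf. Set feature $1$ accordingly, and put $\nu_2^j=1/5$ for $j\in\{a-1,a,c,b,b+1\}$. This point violates (K) only for $J=[a,b]$. Each of these $(c-1)^2$ inequalities is therefore irredundant. None holds with equality throughout $P_t$, so they define distinct facets.
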